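# Necessary and sufficient componentwise conditions for gradient formulae of probability functions, with an application to polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that finitely many continuously differentiable constraints hold, for a random vector of dimension $m\ge2$ with a continuous density. To each constraint we attach one number, its defect. Consider constraints whose critical zeros have zero surface measure. Such a constraint has finite defect if and only if the probability function is locally Lipschitzian whenever it is combined with such constraints of zero defect. It has zero defect if and only if, in addition, a boundary integral always contains the Clarke subdifferential. This inclusion is an equality unless opposite faces overlap. Under a tail condition independent of the degree, we show that a polynomial constraint has zero defect when its degree does not drop and the real singular points of its projective hypersurface are rational. For positive densities, and for $m\le 3$ or degree two, this condition is also necessary for all nearby polynomials to have zero defect.

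**2020 Mathematics Subject Classification** 90C15, 49J52.

**Keywords** Probability functions, chance constraints, Clarke subdifferential, polynomial constraints, rational singularities.

# 1 Introduction

Let $g_1,\dots,g_k$ be continuously differentiable functions of a decision $x\in\mathbb R^n$ and of an outcome $z\in\mathbb R^m$ of a random vector $\xi$. A chance constraint imposes a lower bound on

$$\varphi(x):=\mathbb P[g_j(x,\xi)\le0,\ j=1,\dots,k].\tag{1}$$

The components $g_j$ are often of different types. One would therefore like to examine each of them separately, and then draw conclusions about $\varphi$.

Van Ackooij and Pérez-Aros [23, Theorem 31] obtained such a result for elliptical $\xi$. They write $\varphi(x)=\int e(x,v)\,d\mu_\zeta(v)$, where $e(x,v)$ is the probability of the feasible part of the ray with direction $v$. They conclude that $\varphi$ is locally Lipschitzian and that

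$$\partial^{\mathsf C}\varphi(\bar x)\subseteq\int_{\mathbb S^{m-1}}\partial_x^{\mathsf C}e(\bar x,v)\,d\mu_\zeta(v).\tag{2}$$

Their hypotheses concern the number of feasible intervals on a ray, transversality, behaviour at infinity, a uniformly integrable majorant and absolute continuity. They treat affine, convex and quadratic components, and mention polynomial ones as a case still to be explored.

In this work we determine which componentwise condition is needed, show when (2) is an equality, and treat polynomials of every degree.

## 1.1 Earlier work on first order information

Gradient formulae involving surface integrals are classical for regular boundaries, usually under compactness assumptions [15, 16]. Khmaladze and Weil [14] developed a calculus for derivatives of moving sets, including their unions and differences.

The spherical-radial approach [18] removes compactness for constraints that are convex in $z$ [12, 21]. It has been carried over to one non-convex quadratic constraint [22], to set-valued constraints [24] and to Gaussian mixtures [5]. Exact subdifferential formulae were obtained under joint convexity in $(x,z)$ in [9, 10]. Lipschitz continuity of the gradient is studied in [20]. We are not aware of a necessary and sufficient componentwise condition in this literature.

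The link between rational singularities and continuity of integrals over fibres is due to Aizenbud and Avni [1] over $p$-adic fields and to Reiser [17] over the reals; see also [11]. Reiser proves that a flat morphism of smooth real varieties, whose fibres are reduced with rational singularities, maps compactly supported continuous densities to continuous densities. This is the closest predecessor of Theorem 16, and it essentially covers one polynomial constraint with a compactly supported density. Our proof takes a different route, through [4] and [6], and also controls the boundary at infinity.

## 1.2 Discussion of obstacles and contributions

Rays tangent to the boundary are troublesome in the radial representation, but they are harmless for $\varphi$ itself. Difficulties for $\varphi$ arise at infinity and at *critical zeros*, where $g_j=0$ and $\nabla_zg_j=0$. The *defect* $\delta_j\in[0,\infty]$ of Definition 5 measures the rate at which probability is gained or lost there. For a standard Gaussian vector in $\mathbb R^3$ and $\bar x=0$, the constraints

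$$z_1z_2\le x,\qquad z_1^2+z_2^2\le x,\qquad z_1^2+z_2^2-z_3^2\le x$$

have infinite, finite positive and zero defect, respectively.

Our contributions are the following. Throughout, $m\ge2$ and $\xi$ has a continuous density.

- **Sufficiency and exactness (Theorem 12).** Suppose that the critical zeros have zero surface measure and that $\delta=\sum_j\delta_j<\infty$. Then $\varphi$ is locally Lipschitzian, and $\partial^{\mathsf C}\varphi(\bar x)$ lies within distance $\delta$ of an explicit boundary integral $Z$. Unless opposite faces overlap, the Hausdorff distance between the two sets is at most $\delta$. In particular they coincide when $\delta=0$. No ellipticity, transversality or bound on the number of intervals is used.
- **Necessity (Theorem 12).** The conditions $\delta_j<\infty$ and $\delta_j=0$ cannot be weakened. If one of them fails, adding a single smooth constraint independent of $x$ destroys the corresponding conclusion. Necessity is meant in this componentwise sense, since in a particular family one constraint may hide the bad part of another.
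- **Polynomials (Section 5).** Let the density be $O(\|z\|^{-m-1})$. A polynomial constraint whose degree $d$ is attained at $\bar x$ has zero defect if its real projective singular points are rational. This holds whenever the complex singular cone has codimension greater than $d$, and that threshold is sharp. For positive densities we prove a converse when $m\le3$ or $d=2$.
- **Quadratics (Corollary 20).** For positive densities with the same decay, we determine exactly where the probability of a quadratic inequality is locally Lipschitzian, or continuously differentiable, in its coefficients. This shows that [23, Corollary 32] needs an additional rank condition.

Corollary 14 relates these results to (2). It uses the hypotheses of [23] in a componentwise, integrated form, which is described in Remark 8.

## 1.3 Organisation of the work

Section 2 gathers notation and the results that we import. Section 3 analyses the motion of the boundary and introduces the defect. Section 4 contains the main theorem. Polynomial, quadratic and convex components are examined in Section 5, and Section 6 revisits the example of [23].

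# 2 Background material

## 2.1 Notation

We fix an open set $U\subseteq\mathbb R^n$, a point $\bar x\in U$ and functions $g_j\in C^1(U\times\mathbb R^m)$. The law $P$ of $\xi$ has a continuous density $f$. We write $\lambda$ for Lebesgue measure, $\mathcal H^{s}$ for Hausdorff measure and $\mathbb B$ for the closed unit ball, and we put $\sigma:=f\,\mathcal H^{m-1}$. The symbol $\lesssim$ denotes an inequality up to a constant factor. Let

$$M_j(x):=\{z:g_j(x,z)\le0\},\qquad M(x):=\bigcap_jM_j(x).$$

The index $j$ is dropped when a single constraint is discussed.

The Lipschitz modulus of $\psi$ at $\bar x$ is

$$\operatorname{lip}\psi(\bar x):=\limsup_{x,y\to\bar x,\ x\ne y}\frac{|\psi(x)-\psi(y)|}{\|x-y\|}.$$

When it is finite, it is the largest norm of an element of the Clarke subdifferential $\partial^{\mathsf C}\psi(\bar x)$. The support function of that set is the Clarke derivative $\psi^\circ(\bar x;\cdot)$ [3]. The one-sided directional derivative is denoted by $\psi'(\bar x;\cdot)$. For the area and coarea formulae we refer to [8].

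## 2.2 Elliptical distributions and the spherical-radial representation

We call $\xi$ elliptical if $f(z)=|\det L|^{-1}\theta(\|L^{-1}(z-\mathfrak m)\|^2)$, with $L$ invertible and $\theta$ continuous. Then $\xi$ has the law of $\mathfrak m+\mathcal RL\zeta$. Here $\zeta$ has the uniform law $\mu_\zeta$ on $\mathbb S^{m-1}$, and $\mathcal R$ is independent of $\zeta$, with law $\mu_{\mathcal R}$, distribution function $F_{\mathcal R}$ and density $f_{\mathcal R}(r)=\mathcal H^{m-1}(\mathbb S^{m-1})r^{m-1}\theta(r^2)$. Put

$$z_{r,v}:=\mathfrak m+rLv,\qquad R_j(x,v):=\{r\ge0:z_{r,v}\in M_j(x)\},\qquad e(x,v):=\mu_{\mathcal R}\Big(\bigcap_jR_j(x,v)\Big).$$

Let $E$ be a Borel subset of a $C^1$ hypersurface with unit normal $\mathbf n$, and suppose that $\langle\mathbf n,z-\mathfrak m\rangle\ne0$ on $E$. Near each point of $E$ the hypersurface is a radial graph, on which $|\langle\mathbf n,Lv\rangle|\,d\mathcal H^{m-1}(z)=|\det L|\,r^{m-1}d\mathcal H^{m-1}(v)$. Hence, for $\psi$ nonnegative or $\sigma$-integrable,

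$$\int_E\psi\,d\sigma=\int_{\mathbb S^{m-1}}\sum_{r:\,z_{r,v}\in E}\frac{f_{\mathcal R}(r)\,\psi(z_{r,v})}{|\langle\mathbf n(z_{r,v}),Lv\rangle|}\,d\mu_\zeta(v).\tag{3}$$

Ellipticity is assumed only where this is stated.

## 2.3 Integrability of negative powers

The following results are used only in Section 5. The first is [6, Main Theorem 0.2(2)], applied to the plurisubharmonic functions $\log\|\Psi(a,\cdot)\|$.

**Theorem 1** (Demailly–Kollár). *Let $\Psi:\mathbb C^D\times\mathbb C^N\to\mathbb C^s$ be polynomial and let $K\subset\mathbb C^N$ be compact. Suppose that $\|\Psi(a_0,\cdot)\|^{-2c}$ is integrable near $K$, and let $0<c'<c$. Then $K$ has a neighbourhood $\Omega$ such that $\int_\Omega\|\Psi(a,\cdot)\|^{-2c'}d\lambda$ is bounded for $a$ near $a_0$.*

The second is the local form of [4, Theorem 1.1], with the log canonical threshold expressed through integrability. Smooth points count as rational.

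**Theorem 2** (Cluckers–Kollár–Mustaţă). *Let $G\neq0$ be a complex polynomial with $G(w)=0$. The hypersurface defined by $G$ has a rational singularity at $w$ if and only if $(|G|+\|\nabla G\|^2)^{-2c}$ is integrable near $w$ for some $c>1$.*

The third is well known; see for instance [19].

**Lemma 3.** *Let $\Psi$ be a polynomial map with real coefficients. If $\|\Psi\|^{-2c}$ is integrable near a real point in $\mathbb C^N$, then $\|\Psi\|^{-c}$ is integrable near that point in $\mathbb R^N$.*

**Proof.** Take a log resolution $\pi$, defined over $\mathbb R$, of the ideal generated by the components of $\Psi$ [13]. At each real point of the fibre there are real coordinates in which $\|\Psi\circ\pi\|$ and the Jacobian of $\pi$ are comparable to $\prod|y_i|^{b_i}$ and $\prod|y_i|^{a_i}$, also for complex $y$. Complex integrability gives $a_i-cb_i>-1$ for all $i$. This is the condition for real integrability, and $\pi$ is proper. ∎

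# 3 Motion of the boundary

## 3.1 Local calculus

Split the zero set of $g_j(x,\cdot)$ into

$$C_j(x):=\{z:g_j(x,z)=0,\ \nabla_zg_j(x,z)=0\},\qquad S_j(x):=\{z:g_j(x,z)=0,\ \nabla_zg_j(x,z)\ne0\}.$$

On the hypersurface $S_j(x)$, define the outer normal and the normal velocity by

$$\mathbf n_j:=\frac{\nabla_zg_j}{\|\nabla_zg_j\|},\qquad u_j:=-\frac{\nabla_xg_j}{\|\nabla_zg_j\|}.$$

When the argument $x$ is omitted, it is $\bar x$. Put $C:=\bigcup_jC_j$, $J(z):=\{j:g_j(\bar x,z)=0\}$ and

$$\Gamma:=\{z\in M(\bar x)\setminus C:J(z)\ne\emptyset\}.$$

Let $\Gamma_1\subseteq\Gamma$ be the set where all active normals coincide. For $z\in\Gamma_1$ put

$$W(z):=\operatorname{Co}\{u_j:j\in J(z)\},\qquad q(z;h):=\min_{j\in J(z)}\langle u_j,h\rangle .$$

Let $\Gamma_2\subseteq\Gamma$ be the set where the active normals take exactly two values, which are opposite. This is where *opposite faces overlap*. The two values split $J(z)$ into $J'$ and $J''$, and we put

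$$W(z):=\operatorname{Co}\big(\{0\}\cup\{u_i+u_j:i\in J',\,j\in J''\}\big),\qquad q(z;h):=\Big[\min_{i\in J'}\langle u_i,h\rangle+\min_{j\in J''}\langle u_j,h\rangle\Big]^+ .$$

On the rest of $\Gamma$ let $W:=\{0\}$ and $q:=0$. Finally, let $s(z;\cdot)$ be the support function of $W(z)$.

**Lemma 4.** *The set $\Gamma\setminus(\Gamma_1\cup\Gamma_2)$ is $\mathcal H^{m-1}$-null. Let $\chi\ge0$ be continuous with compact support in $\mathbb R^m\setminus C$, and put $\varphi_\chi(x):=\int_{M(x)}\chi\,dP$.*

1. *The function $\varphi_\chi$ is Lipschitzian near $\bar x$, and*
$$\varphi_\chi'(\bar x;h)=\int_\Gamma\chi\,q(\cdot;h)\,d\sigma,\qquad\varphi_\chi^\circ(\bar x;h)\le\int_\Gamma\chi\,s(\cdot;h)\,d\sigma .$$
*The inequality is an equality if $\sigma(\Gamma_2)=0$.*
2. *Let $k=1$. If $x_i\ne y_i$ tend to $\bar x$ and $(y_i-x_i)/\|y_i-x_i\|\to h$, then*
$$\frac1{\|y_i-x_i\|}\int_{M(x_i)\triangle M(y_i)}\chi\,dP\longrightarrow\int_S\chi\,|\langle u,h\rangle|\,d\sigma .$$

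**Proof.** We postpone the case of equality. The other assertions are local, or are preserved when functions $\chi$ are added. By a partition of unity we may thus work in a small box around a point $z_0\notin C$. If $z_0\notin\Gamma$ there is nothing to prove.

Otherwise choose orthonormal coordinates $z=(z',t)$ such that $\partial_tg_j(\bar x,z_0)\ne0$ for all $j\in J(z_0)$. Split $J(z_0)$ into $J_+$ and $J_-$ according to the sign of this derivative. In the box, and for $x$ near $\bar x$, the remaining constraints hold strictly. By the implicit function theorem, constraint $j$ reads $t\le b_j(x,z')$ for $j\in J_+$ and $t\ge b_j(x,z')$ for $j\in J_-$, where $b_j$ is $C^1$ with bounded derivatives. With $F(z',t):=\int_{-\infty}^t(\chi f)(z',\tau)\,d\tau$ we obtain

$$\varphi_\chi(x)=\int\Big[\min_{j\in J_+}F(z',b_j(x,z'))-\max_{j\in J_-}F(z',b_j(x,z'))\Big]^+dz'.\tag{4}$$

An empty minimum is read as $F(z',\infty)$ and an empty maximum as $0$. The integrand is Lipschitzian in $x$, uniformly in $z'$. For $j\in J_\pm$, the function $x\mapsto\pm F(z',b_j(x,z'))$ is $C^1$, with gradient at $\bar x$ equal to

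$$\chi f\,u_j\,\omega_j,\qquad\text{where }\ \omega_j:=\sqrt{1+\|\nabla_{z'}b_j\|^2}=\frac{\|\nabla_zg_j\|}{|\partial_tg_j|}.\tag{5}$$

Note that $\omega_j\,dz'$ is the area element of $S_j$.

The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Hence, for almost every $z'$, any two of the functions $b_j(\bar x,\cdot)$ that agree at $z'$ have the same gradient there. Their area elements then agree. Their normals are equal if both indices lie in the same set $J_\pm$, and opposite otherwise. This proves the first assertion.

Fix such a $z'$, and let $\alpha:=\max_{J_-}b_j(\bar x,z')$ and $\beta:=\min_{J_+}b_j(\bar x,z')$, with the values $-\infty$ and $+\infty$ for empty index sets. Since $F$ is nondecreasing in $t$, only the indices attaining $\alpha$ or $\beta$ matter for $x$ near $\bar x$. There are three cases.

- If $\alpha>\beta$, the box contains no point of $\Gamma$ above $z'$, and the integrand vanishes near $\bar x$.
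- If $\alpha<\beta$, each finite end point gives a point of $\Gamma_1$. Near $\bar x$ the positive part in (4) can be dropped, and each end point contributes a minimum of $C^1$ functions with gradients (5).
- If $\alpha=\beta$, we have one point of $\Gamma_2$, and the integrand is the positive part of the sum of two such minima.

In all cases, the directional derivative of the integrand is the sum of $\chi f\omega\,q(\cdot;h)$ over the points of $\Gamma$ above $z'$. Its Clarke derivative is at most the corresponding sum with $s$ in place of $q$. Dominated convergence and Fatou's lemma give the two formulae in item 1. For item 2, apply dominated convergence and (5) to $|F(z',b(y_i,z'))-F(z',b(x_i,z'))|/\|y_i-x_i\|$.

Finally, let $\chi$ be general and $\sigma(\Gamma_2)=0$. Then $-q(\cdot;-h)=s(\cdot;h)$ holds $\sigma$-almost everywhere on $\Gamma$, so

$$\varphi_\chi^\circ(\bar x;h)=(-\varphi_\chi)^\circ(\bar x;-h)\ge-\varphi_\chi'(\bar x;-h)=\int_\Gamma\chi\,s(\cdot;h)\,d\sigma.\qquad∎$$

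## 3.2 The defect of a constraint

**Definition 5.** For a Borel set $E\subseteq\mathbb R^m$ let

$$\ell_j(E):=\limsup_{x,y\to\bar x,\ x\ne y}\frac{P\big((M_j(x)\triangle M_j(y))\cap E\big)}{\|x-y\|}.$$

The *defect* of $g_j$ at $\bar x$ is

$$\delta_j:=\inf\{\ell_j(\mathbb R^m\setminus K):K\text{ compact},\ K\cap C_j=\emptyset\}.$$

The set function $\ell_j$ is monotone and finitely subadditive. Let $K$ be compact and disjoint from $C_j$, let $V$ be open, and let $\|h\|=1$. Taking $\chi\downarrow1_K$ and $\chi\uparrow1_{V\setminus C_j}$ in Lemma 4(2) gives

$$\ell_j(K)\le\int_{S_j\cap K}\|u_j\|\,d\sigma<\infty,\qquad\int_{S_j\cap V}|\langle u_j,h\rangle|\,d\sigma\le\ell_j(V).\tag{6}$$

Thus $\delta_j<\infty$ if and only if $\ell_j(\mathbb R^m)<\infty$, and in that case $u_j$ is $\sigma$-integrable on $S_j$.

Under a mild condition, the defect can be computed from the gradients of $g$.

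**Proposition 6.** *Suppose that, for every segment $I$ near $\bar x$, the set $\bigcup_{x\in I}C(x)$ is Lebesgue null. Then*

$$\delta=\inf_K\ \limsup_{x\to\bar x}\ \sup_{\|h\|=1}\int_{S(x)\setminus K}\frac{|\langle\nabla_xg(x,z),h\rangle|}{\|\nabla_zg(x,z)\|}\,d\sigma(z),$$

*where $K$ ranges over the compact sets disjoint from $C(\bar x)$.*

**Proof.** By (6) applied at $x$, the integral is at most the value of $\ell(\mathbb R^m\setminus K)$ at the base point $x$. This value is upper semicontinuous in $x$, which proves "$\ge$".

For the converse put $x_t:=x+t(y-x)$ and $\tilde g(t,z):=g(x_t,z)$. The set

$$\Sigma:=\{(t,z):0<t<1,\ z\in S(x_t)\setminus K\}$$

is a $C^1$ hypersurface. By the intermediate value theorem and the hypothesis, its projection to $\mathbb R^m$ covers almost all of $(M(x)\triangle M(y))\setminus K$. The area formula for this projection, followed by the coarea formula for the function $t$, gives

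$$P\big((M(x)\triangle M(y))\setminus K\big)\le\int_\Sigma\frac{|\partial_t\tilde g|}{\|\nabla\tilde g\|}f\,d\mathcal H^m=\int_0^1\!\!\int_{S(x_t)\setminus K}\frac{|\partial_t\tilde g|}{\|\nabla_z\tilde g\|}\,d\sigma\,dt .$$

Since $\partial_t\tilde g=\langle\nabla_xg,y-x\rangle$, this proves "$\le$". ∎

## 3.3 Relation to radial assumptions

Let $\xi$ be elliptical and put $D_j(x,y,v):=\mu_{\mathcal R}(R_j(x,v)\triangle R_j(y,v))/\|x-y\|$. We consider two conditions on $g_j$.

**(R1)** The functions $D_j(x,y,\cdot)$, for $x\ne y$ near $\bar x$, are uniformly $\mu_\zeta$-integrable.

**(R2)** For almost every $v$, the ray $\{z_{r,v}:r\ge0\}$ misses $C_j$, and there is $r_v$ such that $R_j(\cdot,v)\cap[r_v,\infty)$ is constant near $\bar x$.

**Proposition 7.** *Under (R1) we have $\delta_j<\infty$, and $\int_E\|u_j\|\,d\sigma=0$ for every Borel set $E\subseteq S_j$ that lies on a $\mu_\zeta$-null set of rays. Under (R1) and (R2) we have $\delta_j=0$.*

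**Proof.** The first claim holds because $P(M_j(x)\triangle M_j(y))=\|x-y\|\int D_j\,d\mu_\zeta$.

For the second we may assume $\mathfrak m\notin E$. Then $E$ lies in the open cone over an open set $V\subseteq\mathbb S^{m-1}$ of arbitrarily small measure. By (6), $\int_E|\langle u_j,h\rangle|\,d\sigma\le\sup_{x,y}\int_VD_j\,d\mu_\zeta$ for unit $h$, and the right side is arbitrarily small.

For the third let $K_i:=\{z:\|z\|\le i,\ \operatorname{dist}(z,C_j)\ge1/i\}$. Choose $x_i\ne y_i$ tending to $\bar x$ with

$$\frac{P\big((M_j(x_i)\triangle M_j(y_i))\setminus K_i\big)}{\|x_i-y_i\|}\ge\delta_j-\frac1i .$$

The left side is an integral over $v$ whose integrand is at most $D_j(x_i,y_i,v)$. By (R2), for almost every $v$ this integrand vanishes once $i$ is large. Vitali's convergence theorem gives $\delta_j=0$. ∎

**Remark 8.** In [23], Assumption 8 bounds the number of end points of $R_j(x,v)$ by $2K_j$. Assumption 19 bounds the derivatives of their images under $F_{\mathcal R}$ by a uniformly integrable majorant $\nu_j$. When these bounds can be integrated along segments, they give

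$$D_j(x,y,v)\le2K_j\int_0^1\nu_j(x+t(y-x),v)\,dt,$$

and hence (R1). The absolute continuity hypothesis of [23] serves this purpose. It is stated there for almost every direction and for $e$, and is verified componentwise, so (R1) is an integrated version of those hypotheses and not a literal restatement.

Condition (R2) holds if $(\bar x,v)$ belongs to the set $\mathcal O_j$ of [23] for almost every $v$ and the component satisfies Assumption 15 of [23]. Indeed, the roots on such a ray are simple, and no new end point can appear.

# 4 Generalized differentiation

## 4.1 Removing the cut-off

We need the critical zeros of one constraint to be negligible for the moving boundary of another.

**Assumption 9.** For all $i,j$ we have $\int_{S_j\cap C_i}\|u_j\|\,d\sigma=0$.

This is void for $k=1$. It follows from the componentwise condition $\mathcal H^{m-1}(C_i)=0$ for all $i$.

**Lemma 10.** *Let Assumption 9 hold. There are continuous functions $0\le\chi_i\le1$ with compact support in $\mathbb R^m\setminus C$, converging to $1$ pointwise on that set, such that*

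$$\limsup_{i\to\infty}\ \operatorname{lip}(\varphi-\varphi_{\chi_i})(\bar x)\le\sum_j\delta_j .$$

**Proof.** Choose $\chi_i$ equal to $1$ on $K_i:=\{z:\|z\|\le i,\ \operatorname{dist}(z,C)\ge1/i\}$. Since $M(x)\triangle M(y)\subseteq\bigcup_jM_j(x)\triangle M_j(y)$, the modulus is at most $\sum_j\ell_j(\mathbb R^m\setminus K_i)$.

Fix $j$ and a compact set $K$ disjoint from $C_j$. For large $i$, the set $K\setminus K_i$ lies in $F_i:=\{z\in K:\operatorname{dist}(z,C)\le1/i\}$. By (6),

$$\ell_j(\mathbb R^m\setminus K_i)\le\ell_j(\mathbb R^m\setminus K)+\int_{S_j\cap F_i}\|u_j\|\,d\sigma .$$

The compact sets $F_i$ decrease to $K\cap C$, so the integral tends to $0$ by Assumption 9. It remains to take the infimum over $K$. ∎

## 4.2 A constraint that reveals the defect

The next construction is a gliding hump argument, as in the classical boundedness theorems of Nikodým and Dieudonné.

**Proposition 11.** *Let $g$ be a single constraint with defect $\delta\in(0,\infty]$ and with $\lambda(C)=0$. There is $p\in C^\infty(\mathbb R^m)$, whose set of critical zeros is $C$, with the following properties. The pair of constraints $g(x,z)\le0$, $p(z)\le0$ satisfies Assumption 9, only $p$ is active on its set $\Gamma$, and its probability function satisfies $\operatorname{lip}\varphi(\bar x)\ge\delta/2$.*

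**Proof.** In this proof $M(x)=\{g(x,\cdot)\le0\}$. Let $\Omega:=\mathbb R^m\setminus C$ and $N:=C\cup S$. The set $N$ is closed and null. Choose $0<\gamma_i<\delta/2$ with $\gamma_i\to\delta/2$. Starting from $K_1=\emptyset$, we construct increasing compact sets $K_i\subset\Omega$ and compact sets $Y_i\subseteq K_{i+1}\setminus(K_i\cup N)$.

Suppose that $K_i$ and $Y_1,\dots,Y_{i-1}$ are given. Since $\ell(\mathbb R^m\setminus K_i)>2\gamma_i$, there are $x_i\neq y_i$ within $1/i$ of $\bar x$ such that

$$P\big((M(x_i)\triangle M(y_i))\setminus K_i\big)>2\gamma_it_i,\qquad t_i:=\|x_i-y_i\|.$$

The function $g(\bar x,\cdot)$ has no zero on the compact set $Y_1\cup\dots\cup Y_{i-1}$. We may therefore also require that $\Delta_i:=1_{M(y_i)}-1_{M(x_i)}$ vanishes there. After exchanging $x_i$ and $y_i$ if necessary, the set $\{\Delta_i=1\}\setminus(K_i\cup N)$ has probability greater than $\gamma_it_i$.

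By outer regularity and Vitali's covering theorem, this set can be approximated in probability by a finite union $Y_i$ of disjoint closed balls in the open set $\mathbb R^m\setminus(K_i\cup N)$. We do so closely enough that $\int_{Y_i}\Delta_i\,dP>\gamma_it_i$. Then we choose a compact set $K_{i+1}\subset\Omega$ that contains $K_i$, $Y_i$ and $\{\|z\|\le i,\ \operatorname{dist}(z,C)\ge1/i\}$, and satisfies $P(\mathbb R^m\setminus K_{i+1})\le t_i/i$.

For $Y:=\bigcup_iY_i$ it follows that

$$P(M(y_i)\cap Y)-P(M(x_i)\cap Y)\ge(\gamma_i-1/i)\,t_i .\tag{7}$$

The balls forming $Y$ are disjoint and locally finite in $\Omega$. So there is $p_0\in C^\infty(\Omega)$ with $\{p_0\le0\}=Y$, whose zeros are the bounding spheres and are not critical. Let $(\psi_l)$ be a smooth, locally finite partition of unity on $\Omega$ with compact supports. Choose $c_l>0$ so small that $p:=\sum_lc_l\psi_lp_0$ converges in $C^\infty(\mathbb R^m)$.

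On $\Omega$, the function $p$ is a positive smooth multiple of $p_0$. On $C$, it vanishes together with its gradient. Hence $\{p\le0\}=Y\cup C$, and (7) gives the bound on the modulus. Only $p$ is active on $\Gamma$, because $Y\cap N=\emptyset$. Assumption 9 holds because $S\cap C=\emptyset$ and the velocity of $p$ is zero. ∎

## 4.3 Subdifferential formulae for the probability function

When all defects are finite, the velocities are integrable. We may then define the Aumann integral

$$Z:=\int_\Gamma W(z)\,d\sigma(z).$$

It is the compact convex set with support function $h\mapsto\int_\Gamma s(\cdot;h)\,d\sigma$. We now state the main result.

**Theorem 12.** *Let the constraints be continuously differentiable, and let $\xi\in\mathbb R^m$, $m\ge2$, have a continuous density. In items 1 and 2, suppose that Assumption 9 holds and put $\delta:=\delta_1+\dots+\delta_k$.*

1. *If $\delta<\infty$, then $\varphi$ is Lipschitzian near $\bar x$ and*
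$$\partial^{\mathsf C}\varphi(\bar x)\subseteq Z+\delta\mathbb B .$$
*If moreover $\sigma(\Gamma_2)=0$, then also $Z\subseteq\partial^{\mathsf C}\varphi(\bar x)+\delta\mathbb B$.*
2. *If $\delta=0$, then $\varphi'(\bar x;h)=\int_\Gamma q(\cdot;h)\,d\sigma$ for all $h$. If moreover $\sigma(\Gamma_2)=0$, then*
$$\partial^{\mathsf C}\varphi(\bar x)=\int_\Gamma\operatorname{Co}\Big\{-\frac{\nabla_xg_j(\bar x,z)}{\|\nabla_zg_j(\bar x,z)\|}:j\in J(z)\Big\}f(z)\,d\mathcal H^{m-1}(z).\tag{8}$$
*In that case $-\varphi$ is Clarke regular at $\bar x$, and $\varphi$ is differentiable at $\bar x$ if and only if the active velocities agree $\sigma$-almost everywhere on $\Gamma$.*
3. *Let $g$ be a constraint whose critical zeros at $\bar x$ form a Lebesgue null set. Call a family an extension of $g$ if it consists of $g$ and finitely many constraints of zero defect, and satisfies Assumption 9. Then:*
   - *$g$ has finite defect if and only if the probability function of every extension is Lipschitzian near $\bar x$;*
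   - *$g$ has zero defect if and only if, in addition, $\partial^{\mathsf C}\varphi(\bar x)\subseteq Z$ for every extension.*

**Proof.** Take $\chi_i$ from Lemma 10 and put $\varepsilon_i:=\operatorname{lip}(\varphi-\varphi_{\chi_i})(\bar x)$, so that $\limsup\varepsilon_i\le\delta$. By Lemma 4, $\varphi$ is Lipschitzian near $\bar x$. Moreover

$$|\varphi^\circ(\bar x;h)-\varphi^\circ_{\chi_i}(\bar x;h)|\le\varepsilon_i\|h\| .$$

Both $|q(\cdot;h)|$ and $|s(\cdot;h)|$ are bounded by the integrable function $\|h\|\sum_j\|u_j\|1_{S_j}$. Lemma 4 and dominated convergence therefore give

$$\varphi^\circ(\bar x;h)\le\int_\Gamma s(\cdot;h)\,d\sigma+\delta\|h\|.$$

When $\sigma(\Gamma_2)=0$ they also give $\varphi^\circ(\bar x;h)\ge\int_\Gamma s(\cdot;h)\,d\sigma-\delta\|h\|$. These inequalities between support functions prove item 1.

The upper and lower limits of $(\varphi(\bar x+th)-\varphi(\bar x))/t$ as $t\downarrow0$ lie within $\varepsilon_i\|h\|$ of $\varphi_{\chi_i}'(\bar x;h)$. For $\delta=0$ this gives the directional derivative. If also $\sigma(\Gamma_2)=0$, then (8) follows from item 1, and $\varphi'(\bar x;h)=\min_{x^*\in Z}\langle x^*,h\rangle$. This is the regularity of $-\varphi$. The minimum is linear in $h$ exactly when $Z$ is a singleton. That happens exactly when $\int_\Gamma(s(\cdot;h)+s(\cdot;-h))\,d\sigma=0$ for all $h$, that is, when $W$ is almost everywhere a singleton.

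In item 3, both "only if" statements follow from item 1. If the defect of $g$ is positive, Proposition 11 provides an extension with $W\equiv\{0\}$ and with $\operatorname{lip}\varphi(\bar x)$ at least half the defect. If the defect is infinite, $\varphi$ is not Lipschitzian near $\bar x$. If it is finite, $\varphi$ has a nonzero Clarke subgradient although $Z=\{0\}$. ∎

**Remark 13.** The equality $\partial^{\mathsf C}\varphi(\bar x)=Z$ can fail when $\sigma(\Gamma_2)>0$. Take a Gaussian vector and the constraints $z_1\le x$, $z_1\le-x$, $-z_1\le0$. Then $\varphi\equiv0$, whereas at $\bar x=0$ the set $Z$ is a nondegenerate interval.

We now return to the inclusion (2).

**Corollary 14.** *Let $\xi$ be elliptical and let every component satisfy (R1). Then $\varphi$ is Lipschitzian near $\bar x$, and $\varphi^\circ(\bar x;h)$ is at most the upper integral of $e_x^\circ(\bar x,\cdot;h)$.*

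*Suppose in addition that every component satisfies (R2) and $g_j(\bar x,\mathfrak m)\ne0$, and that $\mathcal H^{m-1}(\Gamma_2)=0$. Then $e(\cdot,v)$ is Lipschitzian near $\bar x$ for almost every $v$, and (2) is an equality.*

**Proof.** The quantity $\|x-y\|^{-1}|e(x,v)-e(y,v)|$ is at most $\sum_jD_j(x,y,v)$. Integration and Fatou's lemma for uniformly integrable sequences give the first statement.

Under (R2), Proposition 7 shows that Assumption 9 holds and that $\delta=0$. Thus $\partial^{\mathsf C}\varphi(\bar x)=Z$. Let $T_j\subseteq S_j$ be the set where the ray is tangent to $S_j$. These are the critical points of the radial projection $S_j\to\mathbb S^{m-1}$, so they lie on a null set of rays by the area formula. Proposition 7 gives $\int_{T_j}\|u_j\|\,d\sigma=0$. Applying (3) to support functions, we obtain

$$Z=\int_{\mathbb S^{m-1}}\sum_{r:\,z_{r,v}\in\Gamma}\frac{f_{\mathcal R}(r)\,W(z_{r,v})}{|\langle\mathbf n(z_{r,v}),Lv\rangle|}\,d\mu_\zeta(v),\tag{9}$$

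where $\mathbf n$ is any active normal.

Almost every ray misses $C$, the sets $T_j$ and $\Gamma\setminus\Gamma_1$. On such a ray all roots are positive and simple. Take $r_v$ common to all components and different from every root. Roots beyond $r_v$ do not move, so their velocity is zero, and only finitely many roots lie below $r_v$.

Near $\bar x$, the function $e(\cdot,v)$ is therefore a constant plus one term $\min_{j\in J(z_{r,v})}\pm F_{\mathcal R}(\rho_j(x))$ for each $r<r_v$ with $z_{r,v}\in\Gamma$. Here $\rho_j(x)$ is the root of $g_j$ near $r$, and the sign is $+$ at exit points and $-$ at entry points. The functions under the minimum are $C^1$, with gradients $f_{\mathcal R}(r)u_j/|\langle\mathbf n,Lv\rangle|$ at $\bar x$. The negative of each term is Clarke regular, so the sum rule is exact. Hence $\partial_x^{\mathsf C}e(\bar x,v)$ is the integrand of (9). ∎

# 5 Special structures

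## 5.1 Polynomial situation

Let $g(x,\cdot)$ be a polynomial of degree at most $d\ge1$ whose coefficients are $C^1$ in $x$. Its homogenization is

$$G(x,w):=w_0^d\,g(x,w'/w_0),\qquad w=(w_0,w')\in\mathbb R^{m+1}.$$

Put $\bar G:=G(\bar x,\cdot)$. For any form $G$ of degree $d$ let $\Phi_G:=|G|+\|\nabla G\|^2$. We use the following two conditions.

**(T)** $\sup_z(1+\|z\|)^{m+1}f(z)<\infty$.

**(RS)** For some $c>1$, the function $\Phi_{\bar G}^{-2c}$ is integrable on a neighbourhood in $\mathbb C^{m+1}$ of each point of $\mathbb R^{m+1}\setminus\{0\}$.

For elliptical laws, (T) reads $\sup_r r^2f_{\mathcal R}(r)<\infty$. This is the condition used for quadratics in [23, (66)], and it will suffice in every degree.

By Theorem 2, homogeneity and compactness, (RS) says that the complex projective hypersurface $\{\bar G=0\}$ has rational singularities at its real points. It involves only the point $\bar x$. By Theorem 1, it persists for nearby forms.

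Let $\mathcal A:=\{w\in\mathbb R^{m+1}:1\le\|w\|\le2\}$ and $\mathcal A':=\{w\in\mathbb R^{m+1}:1/2\le\|w\|\le3\}$. We first derive a real estimate that is uniform in the form, using the tensor power trick.

**Lemma 15.** *Under (RS) there is $\eta>0$ such that*

$$V(G,t):=\lambda\{w\in\mathcal A':\Phi_G(w)\le t\}\lesssim t^{1+\eta},$$

*uniformly for $t>0$ and real forms $G$ near $\bar G$.*

**Proof.** Let $D$ be the dimension of the space of forms. The map $\Psi(G,w):=\big(G(w),(\partial_iG(w)\,\partial_jG(w))_{i,j}\big)$ is polynomial with real coefficients, and $\|\Psi\|$ is comparable to $\Phi_G$. Fix $1<c'<c$. By Theorem 1, $\int_\Omega\|\Psi(G,\cdot)\|^{-2c'}d\lambda$ is bounded for $G$ in a bounded complex neighbourhood $\mathcal V$ of $\bar G$, where $\Omega$ is a complex neighbourhood of $\mathcal A'$.

Choose an integer $N\ge1$ with $\eta:=c'-1-D/N>0$, and put $\Psi_N(G,w^1,\dots,w^N):=(\Psi(G,w^i))_{i\le N}$. Then

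$$\|\Psi_N\|^{-2Nc'}\le\prod_{i=1}^N\|\Psi(G,w^i)\|^{-2c'},$$

and the right side is integrable on $\mathcal V\times\Omega^N$. Let $\mathcal G\subset\mathcal V$ be a closed real ball centred at $\bar G$. By Lemma 3 and compactness, $\|\Psi_N\|^{-Nc'}$ is integrable on $\mathcal G\times(\mathcal A')^N$. Markov's inequality yields

$$\int_{\mathcal G}V(G',2t)^N\,dG'\lesssim t^{Nc'} .$$

Now $\Phi_G(w)$ is Lipschitzian in $G\in\mathcal G$, uniformly on $\mathcal A'$. Hence $V(G',2t)\ge V(G,t)$ whenever $\|G'-G\|$ is at most a fixed small multiple of $t$. For $G$ in the concentric ball of half the radius, and for small $t$, we get $t^DV(G,t)^N\lesssim t^{Nc'}$. This is the claim. For larger $t$ it is trivial. ∎

**Theorem 16.** *Suppose that (T) and (RS) hold and that $g(\bar x,\cdot)$ has degree exactly $d$. Then $\delta=0$ and $\mathcal H^{m-1}(C)=0$.*

**Proof.** For $E\subseteq\mathbb R^m$ let $\hat E:=\{w\in\mathcal A:w_0>0,\ w'/w_0\in E\}$. The substitution $w=(t,tz)$ shows that $\lambda(\hat E)$ is a constant multiple of $\int_E(1+\|z\|^2)^{-(m+1)/2}dz$. By (T),

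$$P(E)\lesssim\lambda(\hat E).\tag{10}$$

If $E\subseteq M(x)\triangle M(y)$ with $x,y$ near $\bar x$, then for a fixed $\kappa>0$,

$$|G(x,w)|\le|G(x,w)-G(y,w)|\le\kappa\|x-y\|\qquad\text{for }w\in\hat E.\tag{11}$$

It thus suffices to estimate sublevel sets of forms $G$ near $\bar G$.

Let $\Lambda\ge1$ bound their Hessians on the ball of radius $3$. Suppose that $w\in\mathcal A$, $0<a\le1$, $\|\nabla G(w)\|\ge a$ and $r\le a/(2\Lambda)$. On the ball $B(w,r)$, the derivative of $G$ in the unit direction of $\nabla G(w)$ is at least $a/2$. By Fubini's theorem,

$$\lambda\big(B(w,r)\cap\{|G|\le\tau\}\big)\lesssim r^m\tau/a .\tag{12}$$

Fix $0<\varepsilon\le1$ and let $0<\tau\le\varepsilon^2$. The implied constants below do not depend on $\varepsilon$ or $\tau$.

▷ *Claim 1.* We have $\lambda\{w\in\mathcal A:|G|\le\tau,\ \|\nabla G\|\le\varepsilon\}\lesssim\tau\varepsilon^{2\eta}$.

By Lemma 15, the part where $\|\nabla G\|\le\sqrt\tau$ has measure $\lesssim\tau^{1+\eta}\le\tau\varepsilon^{2\eta}$. For $\sqrt\tau\le a\le\varepsilon$ let

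$$E_a:=\{w\in\mathcal A:|G|\le\tau,\ a\le\|\nabla G\|\le2a\},\qquad r:=a/(2\Lambda).$$

Take a maximal $r$-separated subset of $E_a$, with $N_a$ points. The balls of radius $r/2$ about these points are disjoint and lie in $\mathcal A'$. On them, $\|\nabla G\|\le3a$ and $|G|\le3a^2$. Lemma 15 therefore gives $N_ar^{m+1}\lesssim a^{2+2\eta}$. The balls of radius $r$ cover $E_a$, so by (12),

$$\lambda(E_a)\lesssim N_ar^m\tau/a\lesssim\tau a^{2\eta}.$$

Summing over $a=2^i\sqrt\tau\le\varepsilon$, $i\ge0$, proves the claim.

▷ *Claim 2.* There is an open set $O$, containing every zero of $\bar G$ in $\mathcal A$ at which $\nabla\bar G=0$ or $w_0=0$, such that for $G$ sufficiently close to $\bar G$,

$$\lambda\big(\mathcal A\cap O\cap\{|G|\le\tau\}\big)\lesssim\tau(\varepsilon^{2\eta}+\varepsilon).$$

Since the degree is exactly $d$, the polynomial $\bar G(0,\cdot)$ is not zero. The compact set

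$$X:=\{w\in\mathcal A:w_0=0,\ \bar G=0,\ \|\nabla\bar G\|\ge\varepsilon/2\}$$

is therefore $\mathcal H^m$-null. Cover it by finitely many open balls with centres in $X$ and radii $r_i\le\varepsilon/(8\Lambda)$, such that $\sum r_i^m\le\varepsilon^2$. For $G$ close to $\bar G$, estimate (12) applies to these balls with $a=\varepsilon/4$. Their total contribution is $\lesssim\tau\varepsilon$. Let $O$ be the union of the balls and of $\{\|\nabla\bar G\|<\varepsilon/2\}$. On the part of the latter set in $\mathcal A$ we have $\|\nabla G\|\le\varepsilon$, so Claim 1 applies there.

▷ *Claim 3.* The defect is zero.

The set $\{w\in\mathcal A\setminus O:w_0\ge0,\ \bar G=0\}$ is compact, and on it $w_0>0$ and $\nabla\bar G\ne0$. By Euler's identity, its image under $w\mapsto w'/w_0$ is a compact subset of $S$. Let $K$ be a compact neighbourhood of this image, disjoint from $C$. Then $\bar G$ has no zero on the closure of $\{w\in\mathcal A\setminus O:w_0>0,\ w'/w_0\notin K\}$.

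Put $E:=(M(x)\triangle M(y))\setminus K$. By (11), we have $\hat E\subseteq O$ once $x$ and $y$ are close enough to $\bar x$. Now (10), (11) and Claim 2 with $\tau=\kappa\|x-y\|$ give $\ell(\mathbb R^m\setminus K)\lesssim\varepsilon^{2\eta}+\varepsilon$. Letting $\varepsilon\downarrow0$ proves the claim.

It remains to consider $C$. Both $\bar G$ and $\nabla\bar G$ vanish on $\hat C$, so $\Phi_{\bar G}\lesssim r^2$ on the $r$-neighbourhood of $\hat C$ for small $r$. By Lemma 15, $\hat C$ is covered by $O(r^{1-m+2\eta})$ balls of radius $r$. Hence $\mathcal H^{m-1}(\hat C)=0$, and $C$ is a locally Lipschitzian image of $\hat C$. ∎

Condition (RS) holds trivially when $\bar G$ has no real singular point, and so covers nonconstant affine constraints. The following test is familiar in algebraic geometry. We include a direct verification.

**Proposition 17.** *Let $d\ge2$. If $\{w\in\mathbb C^{m+1}:\nabla\bar G(w)=0\}$ has codimension greater than $d$, then (RS) holds and $g(\bar x,\cdot)$ has degree $d$.*

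**Proof.** If $\bar G=w_0H$, then $\nabla\bar G$ vanishes on $\{w_0=H=0\}$, which has codimension at most $2$. So the degree is $d$.

By Bertini's theorem, the restriction $G_E$ of $\bar G$ to a generic complex subspace $E$ of dimension $d+1$ has no critical point except $0$. For $y\in E$ with $1/2\le\|y\|\le1$ and for $0<r\le1$, it follows that

$$\Phi_{\bar G}(ry)\gtrsim r^d\big(|G_E(y)|+r^{d-2}\big).$$

On this shell $G_E$ is a submersion, so the set $\{|G_E|\le t\}$ has measure $\lesssim t^2$. For $c>1$, the integral of $(|G_E|+\rho)^{-2c}$ over the shell is thus $\lesssim\rho^{2-2c}$. Consequently the integral of $\Phi_{\bar G}^{-2c}$ over the shell of radius $r$ in $E$ is

$$\lesssim r^{2(d+1)-2cd+(d-2)(2-2c)}=r^{2(2d-1)-2c(2d-2)} .$$

For $1<c<(2d-1)/(2d-2)$, these bounds are summable over $r=2^{-i}$.

Apply Theorem 1 to the translates of $E$, and then Fubini's theorem. For $1<c'<c$ we find that $\Phi_{\bar G}^{-2c'}$ is integrable near $0\in\mathbb C^{m+1}$. By homogeneity it is locally integrable everywhere. ∎

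## 5.2 Sharpness

**Example 18.** Codimension equal to $d$ is not enough. Let $m\ge d\ge2$, $f(0)>0$, $\bar x=0$ and

$$g(x,z)=z_1^d+\dots+z_{d-1}^d-z_d^d-x .$$

The singular cone has codimension $d$. The sets $M(x)$ are nested, so (6) gives

$$\operatorname{lip}\varphi(0)=\ell(\mathbb R^m)\ge\int_S\|\nabla_zg\|^{-1}d\sigma.$$

In the variables $z_1,\dots,z_d$, the set $S$ is a cone of dimension $d-1$, and $\|\nabla_zg\|$ is homogeneous of degree $d-1$. Every small dyadic shell therefore contributes at least a fixed positive amount. The integral diverges, and $\varphi$ is not Lipschitzian near $0$.

In low dimension or degree, (RS) is itself necessary.

**Theorem 19.** *Let $f>0$ satisfy (T), and suppose that $m\in\{2,3\}$ or $d=2$. Let $x$ range over all real polynomials of degree at most $d$, with $g(x,z)=x(z)$, and let $\bar x$ have degree $d$. The defect vanishes at every point near $\bar x$ if and only if (RS) holds.*

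**Proof.** Sufficiency follows from Theorem 16, since its hypotheses are open conditions.

Suppose that (RS) fails. An arbitrarily small rotation of $\mathbb R^{m+1}$ moves a non-rational real point off $\{w_0=0\}$. We obtain polynomials $p$ arbitrarily near $\bar x$ with a non-rational critical zero $z_0\in\mathbb R^m$. We claim that one of the following holds.

(a) The critical zeros of $p$ contain a real submanifold of codimension at most $2$.

(b) In some analytic coordinates $y$ centred at $z_0$, we have $|p|\lesssim t$ on the boxes $\{|y_i|\le t^{a_i}\}$ for small $t$, where $a_i>0$ and $\sum a_i=1$.

For $m=2$, the point $z_0$ gives (a). For $d=2$, the homogenization has rank at most $2$ by Proposition 17, which again gives (a).

For $m=3$ we use the real analytic splitting lemma and the classification of simple singularities [2]. The surface singularities $A_l$, $D_l$, $E_6$, $E_7$, $E_8$ are rational [7], and so are excluded.

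- If the Hessian at $z_0$ is zero, (b) holds with weights $(\frac13,\frac13,\frac13)$. If it has rank $3$, the singularity is $A_1$.
- If it has rank $2$, then $p=\pm y_1^2\pm y_2^2+h(y_3)$. This is of type $A_l$ unless $h\equiv0$, which gives (a).
- If it has rank $1$, then $p=\pm y_1^2+h(y_2,y_3)$, with $h$ of order at least $3$. Let $h_3$ be its cubic part.
  - If $h_3=0$, then (b) holds with weights $(\frac12,\frac14,\frac14)$.
  - If $h_3$ is a nonzero cube, we may take $h_3=y_2^3$. The singularity is $E_6$, $E_7$ or $E_8$ unless the coefficients of $y_3^4$, $y_2y_3^3$ and $y_3^5$ all vanish. In that case (b) holds with weights $(\frac12,\frac13,\frac16)$.
  - If $h_3$ is not a cube, the singularity is $D_l$ unless the complex critical point of $h$ is not isolated. In that case $h=h_1^2h_2$, with non-associated complex germs of order $1$. The smooth curve $\{h_1=0\}$ is then invariant under conjugation, and its real points give (a).

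Take the $\sqrt t$-neighbourhood of a compact piece of the submanifold in case (a), and the box in case (b). On these sets $|p|\lesssim t$, and their probability is $\gtrsim t$. For small $t$ they avoid any given compact set that contains no critical zero. Comparing the polynomials $p+\kappa t$ and $p-\kappa t$, for a large constant $\kappa$, shows that the defect at $p$ is positive. ∎

We do not claim that (RS) is necessary when $m\ge4$ and $d\ge3$.

## 5.3 Quadratic situation

Let $g(x,z)=\frac12z^{\mathsf T}Q(x)z+c(x)^{\mathsf T}z+b(x)$, with $C^1$ coefficients and $Q$ symmetric. Then $G(x,w)=\frac12w^{\mathsf T}B(x)w$, where

$$B(x):=\begin{pmatrix}2b(x)&c(x)^{\mathsf T}\\c(x)&Q(x)\end{pmatrix}.$$

**Corollary 20.** *Let (T) hold.*

1. *If $\operatorname{rank}B(\bar x)\ge3$, then $\delta=0$. If $B(\bar x)$ is semidefinite of rank $2$, then $\delta<\infty$. In both cases $\mathcal H^{m-1}(C)=0$.*
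2. *Let $f>0$, and regard $\varphi$ as a function of the symmetric matrix $B$. It is $C^1$ near $\bar B$ if and only if $\operatorname{rank}\bar B\ge3$. It is Lipschitzian near $\bar B$ if and only if $\operatorname{rank}\bar B\ge3$ or $\bar B$ is semidefinite of rank $2$.*

**Proof.** For rank at least $3$, apply Proposition 17 and Theorem 16.

In the semidefinite case, choose a plane in $\mathbb R^{m+1}$ on which $\bar G$ is definite. For $G$ near $\bar G$, the set $\{|G|\le\tau\}$ meets each translate of this plane in a possibly empty ellipse or elliptic annulus, of area $\lesssim\tau$. Fubini's theorem, (10) and (11) give $\ell(\mathbb R^m)<\infty$. The set $C$ is empty or affine of codimension $2$. This proves item 1.

The "if" statements of item 2 follow from Theorem 12. Here we use that a locally Lipschitzian function whose Clarke subdifferential is a singleton throughout an open set is $C^1$ there [3].

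If $\bar B$ has rank at most $1$, or is indefinite of rank $2$, the constraint is a product $l_1l_2$ of real affine functions. After an arbitrarily small perturbation, their gradients are linearly independent. An affine change of variables then leads to Example 18 with $d=2$, so $\varphi$ is not Lipschitzian near $\bar B$.

If $\bar B$ is semidefinite of rank $2$, the constraint is $\pm(l_1^2+l_2^2)$, and we perturb it in the same way. The function $t\mapsto P\{l_1^2+l_2^2\le t\}$ vanishes for $t\le0$ and is $\gtrsim t$ for small $t>0$. Hence $\varphi$ is not $C^1$ near $\bar B$. ∎

**Remark 21.** In [23, Corollary 32] it is assumed that $b\neq0$ and that $A:=L^{\mathsf T}(cc^{\mathsf T}-2bQ)L$ is nonzero. A Schur complement gives $\operatorname{rank}B=1+\operatorname{rank}A$, so $\operatorname{rank}B=2$ is allowed there. The statement fails in that generality.

Indeed, take $\xi\sim\mathcal N(0,I_2)$, $\bar x=0$ and $g(x,z)=(z_1-1)(z_2-1)-x$. Then $Q$, $c$ and $b=g(\cdot,0)$ are nonzero near $\bar x$, and $A(0)=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. All stated hypotheses hold, but $\varphi$ is not Lipschitzian near $0$, by Example 18 after an affine change of variables.

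This does not contradict Theorem 31 of [23], because the proposed majorant, a multiple of $|v_1-v_2|^{-1}$, is not integrable. For $b\ne0$, our condition $\operatorname{rank}B\ge3$ reads $\operatorname{rank}A\ge2$, and analytic dependence on $x$ is not needed.

## 5.4 Convex case

The usual growth condition for convex constraints (compare [21, 23]) also implies zero defect.

**Proposition 22.** *Let $\xi$ be elliptical, let $g$ be convex in $z$, and let $g(\bar x,\mathfrak m)<0$. Suppose that $\|\nabla_xg(x,z_{r,v})\|\le\vartheta(r)$ for all $v$, all $x$ near $\bar x$ and all large $r$, where $r\vartheta(r)f_{\mathcal R}(r)\to0$ as $r\to\infty$. Then $C=\emptyset$ and $\delta=0$.*

**Proof.** For $x$ near $\bar x$, each ray contains at most one zero. At that zero, convexity gives $\langle\nabla_zg,Lv\rangle\ge|g(x,\mathfrak m)|/r$, so $C(x)=\emptyset$. Take $K=\{z_{r,v}:r\le\rho,\ v\in\mathbb S^{m-1}\}$ in Proposition 6. By (3), the integral there is at most $\sup_{r>\rho}r\vartheta(r)f_{\mathcal R}(r)/|g(x,\mathfrak m)|$, which tends to $0$ as $\rho\to\infty$. ∎

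## 5.5 Concluding observations

The different structures can now be combined.

**Corollary 23.** *Suppose that each $g_j$ satisfies the hypotheses of Theorem 16, with its own degree, or those of Proposition 22.*

1. *Items 1 and 2 of Theorem 12 apply with $\delta=0$.*
2. *If $\xi$ is elliptical and $g_j(\bar x,\mathfrak m)\ne0$ for all $j$, then $Z$ is given by the spherical-radial formula (9).*
3. *If all components are polynomials as in Theorem 16 and the $g_j(\bar x,\cdot)$ are pairwise coprime, then $\varphi$ is $C^1$ near $\bar x$.*

**Proof.** Item 1 holds because every defect vanishes and every $C_j$ is $\mathcal H^{m-1}$-null.

For item 2, by (3) it suffices to show that the tangency sets $T_j$ are $\mathcal H^{m-1}$-null. They are empty in the convex case. In the polynomial case, $T_j$ is the zero set of an analytic function on the analytic manifold $S_j$. If it were not null, it would contain a connected component of $S_j$. The radial vector field would be tangent to this component, which would thus contain a segment of a ray. Then $g_j(\bar x,\cdot)$ would vanish on the whole line, and in particular at $\mathfrak m$, a contradiction.

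The hypotheses of item 3 persist near $\bar x$. The common zeros of two coprime polynomials have dimension at most $m-2$. So almost everywhere on $\Gamma$ only one constraint is active, and (8) is a singleton at every point near $\bar x$. ∎

# 6 Illustration

The numerical example in [23, Section 6] has two quadratic constraints and a Gaussian vector in $\mathbb R^2$. With $s:=x_1-1$ and $t:=x_2$, their matrices are

$$B_1=\begin{pmatrix}-2&3s&s\\3s&3s&-t\\s&-t&3s\end{pmatrix},\qquad B_2=\begin{pmatrix}-4&t&4t\\t&-2t&s\\4t&s&-2t\end{pmatrix}.$$

Their determinants are

$$\det B_1=2t^2-18s^2-30s^3-6s^2t,\qquad\det B_2=4s^2-16t^2+34t^3+8st^2 .$$

Where both are nonzero, the two conics are smooth and hence irreducible. They are distinct, since the matrices are proportional only for $s=t=0$. By Corollary 23, $\varphi$ is continuously differentiable outside the two cubic curves $\det B_1=0$ and $\det B_2=0$. Its gradient there is given by (9), which can be evaluated by sampling directions on the circle.
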